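# ADDITIVE MEAN AND MULTIPLICATIVE VOLATILITY WITH EGARCH ERRORS: WHEN THE ONE-DIMENSIONAL RATE CAN BE BEATEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive and multiplicative structures are imposed on autoregressions so that the effect of each lag can be estimated at the one-dimensional rate $n^{-\beta/(2\beta+1)}$. We determine when this exponent is optimal if the errors follow a first-order EGARCH recursion with an unknown news impact curve. All functions have a common Hölder smoothness $\beta\ge2$ and a simple parametric form outside a bounded interval. The innovations have a smooth, positive, light-tailed density. The derivative $A$ of the volatility filter defines an index $a\in[0,2]$, and $a<2$ exactly when $EA^2>1$. For any fixed number of lags, with or without invertibility, one estimator recovers all the functions in supremum norm at every rate $n^{-r}$ with $r<\beta/(1+a\beta)$. At interior parameter values this exponent is optimal for locally invertible models. Under a nondegeneracy condition it is also optimal for noninvertible models with $a\le1/2$. Optimality for the other noninvertible models is left open. Forecasting moves in the opposite direction: at locally invertible interior values, the truncated squared error of a log-volatility forecast has minimax exponent $a\beta/(1+a\beta)$.

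**Keywords.** Additive mean; EGARCH; invertibility; minimax rate; multiplicative volatility; news impact curve; volatility forecasting.

## 1. INTRODUCTION

A function of one variable with smoothness $\beta$ can be estimated from $n$ noisy observations at the rate $n^{-\beta/(2\beta+1)}$, and so can a sum of such functions (Stone, 1982, 1985). Yang, Härdle and Nielsen (1999) carried this principle over to the joint estimation of the mean and the risk of a financial series. With $X_t=(Y_{t-1},\ldots,Y_{t-d})$, their model can be written as

$$Y_t=m(X_t)+e^{f(X_t)}\varepsilon_t,\qquad m(x)=c+\sum_{j=1}^d m_j(x_j),\qquad f(x)=\sum_{j=1}^d f_j(x_j).\tag{1.1}$$

The errors are independent and identically distributed (i.i.d.), and the volatility factors are $v_j=e^{2f_j}$. They showed that marginal integration estimates each component at the one-dimensional rate. This rate has remained the benchmark. See Hoffmann (1999), Kim and Linton (2004) and Wang and Yang (2007) for autoregression, and Horowitz *et al.* (2006) and Jirak *et al.* (2026) for additive regression.

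The multiplicative form in (1.1) was motivated by the EGARCH model of Nelson (1991). That model has two features which (1.1) lacks: volatility responds to past shocks, and the response persists beyond any fixed lag. We restore both by taking

$$\varepsilon_t=e^{h_t}\xi_t,\qquad h_{t+1}=bh_t+g(\xi_t).\tag{1.2}$$

Here the $\xi_t$ are i.i.d. and $g$ is an unknown news impact curve (cf. Engle and Ng, 1993). Only $Y_1,\ldots,Y_n$ are observed.

The variable $h_t$ must now be recovered by a recursion, called the filter, which need not be stable. For parametric $g$, quasi-likelihood theory assumes invertibility (Straumann and Mikosch, 2006; Wintenberger, 2013). Sorokin (2011) showed that invertibility can fail, although Whittle estimation does not need it (Zaffaroni, 2009). Nonparametric volatility models with infinite memory were studied by Bühlmann and McNeil (2002), Linton and Mammen (2005) and Meister and Kreiss (2016). Recently Deng *et al.* (2026) obtained the classical regression rate, for both estimation and forecasting, when the recursion is a uniform contraction. We show that without contraction both rates can change.

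Fix $d\ge1$, $\beta\ge2$, $R\ge1$ and a large constant $L$. Let $\|\cdot\|_\beta$ be the Hölder norm; for $\beta=2$ it requires a Lipschitz first derivative. We assume the following.

**(A1)** The $\xi_t$ have mean zero and a positive, continuously differentiable density $p$, with $|(\log p)'(x)|\le L(1+|x|)$ and $E\exp(\xi_t^2/L)\le L$. The vector $X_1$ is fixed. The unobserved $h_1$ is standard normal and independent of $\{\xi_t\}$.

**(A2)** We have $|c|\le L$, $\|m_j\|_\beta\le L$ and $\|f_j\|_\beta\le L$. The functions $m_j$ and $f_j$ are constant on $(-\infty,-R]$ and zero on $[R,\infty)$.

**(A3)** We have $1/L\le b\le1-1/L$. The function $g$ is continuous, and $\|g\|_\beta\le L$ on each of $[-R-1,0]$ and $[0,R+1]$. It is affine on $(-\infty,-R]$, and $g(x)=\omega+x$ for $x\ge R$, with $\omega$ unknown.

The value zero in (A2) and the unit slope in (A3) serve as identifiability conditions. In return, the variance $\tau^2=E\xi_t^2$ is free. Assumption (A3) admits the kink in Nelson's curve and excludes a constant $g$. No stationarity or mixing condition is needed.

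Let $\Theta$ be the set of all $\theta=(c,b,g,m_1,\ldots,m_d,f_1,\ldots,f_d)$ satisfying (A2) and (A3). Let $\|\theta\|$ be the largest of $|c|$, $|b|$ and the supremum norms of the $2d+1$ functions on $[-R-1,R+1]$. Then $\Theta$ is compact. We call $\theta$ *interior* if its Hölder norms are strictly less than $L$. The density $p$ is fixed but unknown.

With the returns held fixed, the derivative of $h_{t+1}$ with respect to $h_t$ is $A(\xi_t)$, where

$$A(x)=b-xg'(x),\qquad A(0)=b.$$

Put $\lambda=E\log|A(\xi_1)|$. Following Chan and Tong (2010) and Sorokin (2011), we call the model *locally invertible* if $\lambda<0$. We call it *noninvertible* if $\lambda>0$. Define

$$\kappa_\pm=\sup\{q\ge0:E|A(\xi_1)|^{\pm q}\le1\},\qquad a=\min(2,\kappa_++\kappa_-),\qquad r(a)=\frac{\beta}{1+a\beta}.\tag{1.3}$$

If $\lambda<0$, then $\kappa_-=0<\kappa_+<\infty$, and $\kappa_+$ is the tail index of Kesten (1973) and Goldie (1991). If $\lambda>0$ then $\kappa_+=0$, and if $\lambda=0$ both indices vanish. The function $A$ is Lipschitz and changes sign, so $E|A(\xi_1)|^{-1}=\infty$ and $\kappa_-<1$. Hence $a<2$ if and only if $EA(\xi_1)^2>1$.

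The exponent $r(a)$ has a simple heuristic explanation. The filter multiplies an error of size $\delta$ by $A(\xi_t)A(\xi_{t+1})\cdots$. With probability about $\delta^{\kappa_+}$ the error grows to order one and becomes visible in a single return. To use this, one must first know the volatility to within $\delta$, which happens with probability about $\delta^{\kappa_-}$. A smoothing window of width $\delta^{1/\beta}$ therefore contains about $n\delta^{1/\beta+\kappa_++\kappa_-}$ informative episodes.

Exponents of the form $r(a)$ are known in regression with irregular errors (Hall and Van Keilegom, 2009; Jirak *et al.*, 2014). Here the innovations may be Gaussian, and the irregularity comes from the dynamics. A parametric precedent is the rate $1/n$ for a moving average with a unit root (Davis and Dunsmuir, 1996).

Section 2 defines the estimators and states three theorems. Section 3 applies them to Nelson's specification, and Section 4 contains the proofs.

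## 2. THE ESTIMATORS

The procedure starts from a crude estimate and halves its error repeatedly, each time using fresh data. Put $\ell=\log n$ and

$$\eta=e^{-\ell^{1/5}},\quad \nu=e^{-\ell^{2/3}},\quad \Xi=\log\ell,\quad M=\tfrac12(\log\log\Xi)^{1/2},\quad V_i=e^{iM^2}\ \ (i=1,2,3).$$

Cut the sample into $\lfloor\ell^2\rfloor$ equal segments. Each segment consists of as many consecutive blocks of length $\lceil\ell^3\rceil$ as possible, and the last block ends at time $n$.

The first two segments give a preliminary estimate $\check m$ of $m$ and a starting value $\hat\theta\in\Theta$, as described in Lemma 4.1. The starting radius is $\rho=\eta^{10}$. We now describe one round, which uses the next unused segment.

A block is *quiet* if $|Y_t-\check m(X_t)|\le\nu$ for its first $\lceil\ell^{1/4}\rceil$ observations. After this quiet run, set $\hat h_t=\hat g(0)/(1-\hat b)$ and start the fitted filter

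$$\hat H_t=\hat h_t+\hat f(X_t),\qquad \hat\xi_t=\{Y_t-\hat m(X_t)\}e^{-\hat H_t},\qquad \hat h_{t+1}=\hat b\hat h_t+\hat g(\hat\xi_t).$$

Write $\hat A_t=\hat A(\hat\xi_t)$ and $w=\eta\rho^{1/\beta}$. Let $x$ and $z$ range over $w\mathbb Z\cap[-R-1,R+1]$, with $|z|\ge2w$. For $V\in\{V_1,V_2,V_3\}$, a *$V$-step* is a step with $\hat\xi_t\in[V,V+\eta]$. We look for the following stages, each beginning immediately after the previous one.

* **Contraction.** Put $\alpha_t=|\hat A_t|+1/M$. The stage ends when the product of the $\alpha_t$ first falls to $\rho$ or below. It must take at most $\ell^2$ steps. At every step we require $|\hat\xi_t|\le M$ and $\sum_{s\le t}\alpha_s\cdots\alpha_t\le M$, where $s$ runs over the stage.
* **Preparation.** Type 0 consists of $d$ $V$-steps. Type $(j,x)$, for $1\le j\le d$, consists of $d$ $V$-steps, one step with $Y_t\in[x,x+w]$, and $j-1$ further $V$-steps.
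* **Probe.** This is one more $V$-step, in which case we put $z=V$. After a preparation of type 0 it may instead be a step with $\hat\xi_t\in[z,z+w]$.
* **Amplifier with gain $\Lambda\ge1$.** Two steps with $\hat\xi_t\in[\Xi,\Xi+1]$ are followed by steps with $|\hat\xi_t|\le M$ and $|\hat A_t|\ge1/M$. Let $P_i$ be the product of $\hat A_t$ over the first $i$ of these later steps, with $P_0=1$. The stage ends at the first $k\ge0$ with $|P_k|\ge\Lambda$. We require $k\le\ell^2$ and $\sum_{i=1}^k|P_i|^{-1}\le M$. Denote by $\Pi$ the product of $\hat A_t$ over the whole stage.

A *design* $D$ is a choice of level $V$, preparation and probe. We use three kinds of *pattern*:

* $\mathcal C$ is a contraction alone;
* $D^-$ is a contraction, the preparation and an amplifier;
* $D^+$ is a contraction, the preparation, the probe and an amplifier.

Let $T$ be the step that follows a completed pattern. Choose $\Lambda\in\{1,\eta/\rho\}$ so that every pattern is completed in at least $\ell^4/(\Lambda\rho)^2$ quiet blocks of the segment. Writing "ave" for an average over the blocks that complete a pattern, define

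$$\hat\tau^2=\operatorname{ave}_{\mathcal C}\hat\xi_T^2,\qquad U(D^\pm)=\operatorname{ave}_{D^\pm}\frac{\hat\xi_T^2-\hat\tau^2}{2\hat\tau^2\Pi},\qquad \hat B_D=U(D^+)-\hat A(z)U(D^-).$$

For a difference $\Delta$ of two parameters, put

$$B_t(\Delta)=\hat h_t\Delta b+\Delta g(\hat\xi_t)-\hat g'(\hat\xi_t)e^{-\hat H_t}\Delta m(X_t)+\Delta f(X_{t+1})-\hat b\,\Delta f(X_t).\tag{2.1}$$

Let $B_D(\Delta)=\operatorname{ave}_{D^+}B_t(\Delta)$, where $t$ is the time of the probe. This is a known linear functional of $\Delta$. Choose any $\theta'\in\Theta$ such that

$$\|\theta'-\hat\theta\|\le\rho,\qquad |B_D(\theta'-\hat\theta)-\hat B_D|\le\rho\,\Xi^{-1/2}\quad\text{for all }D.\tag{2.2}$$

The round ends by replacing $(\hat\theta,\rho)$ with $(\theta',\rho/2)$.

The procedure stops when no suitable $\Lambda$ or $\theta'$ exists, or when $\rho<n^{-\beta}$. It thus uses $O(\ell)$ segments. Denote its output by $(\hat\theta_n,\hat\rho_n)$. The output depends only on the data and on $d,\beta,R,L$.

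We call an event *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly over the parameters concerned. Our first result gives a confidence band together with its width.

**THEOREM 1.** *Assume (A1)–(A3).*

*(i) Uniformly on $\Theta$, we have $\|\hat\theta_n-\theta\|\le\hat\rho_n$ outside a negligible event.*

*(ii) Let $\theta_0\in\Theta$ have index $a$, and let $0<r<r(a)$. Uniformly on some neighbourhood of $\theta_0$, we have $\hat\rho_n\le n^{-r}$ outside a negligible event.*

By compactness, (ii) holds uniformly on all of $\Theta$ when $r<\beta/(2\beta+1)$.

For the lower bound in the noninvertible case we need one more condition. It holds, for example, if the zeros of $A$ are simple.

**(A4)** $P\{|A(\xi_1)|\le x\}=O(x)$ as $x\downarrow0$.

**THEOREM 2.** *Assume (A1)–(A3), and let $\theta$ be interior. If $\lambda\le0$, put $a_0=a$. If $\lambda>0$, assume (A4) and put $a_0=\min(a,1/2)$. Fix $r>r(a_0)$, an open interval $J\subset(-R,R)$, and one of the functions $m_j,f_j,g$.*

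*For large $n$ there are $\theta_n\in\Theta$ that differ from $\theta$ only in that function on $J$ and satisfy $\|\theta_n-\theta\|=n^{-r}$, such that the total variation distance between the laws of $(Y_1,\ldots,Y_n)$ under $\theta_n$ and $\theta$ tends to zero.*

The bound holds even if $p$ and all other components are known. At interior points, the local minimax exponent of each function is therefore $r(a)$ when $\lambda\le0$. The same is true when $\lambda>0$, $a\le1/2$ and (A4) holds. In particular, at an interior point *the one-dimensional exponent $\beta/(2\beta+1)$ is optimal if and only if $EA(\xi_1)^2\le1$.*

We turn to the future risk of the series. Write $H_t=h_t+f(X_t)$, so that $\sigma_t=\tau e^{H_t}$ is the standard deviation of $Y_t$ given $h_1$ and the past returns. In the last segment, find the blocks that complete $\mathcal C$ for $(\hat\theta_n,\hat\rho_n)$ and compute $\hat\tau$ from them. Run the fitted filter from the last such block up to time $n+1$. Put $\hat\sigma=\hat\tau e^{\hat H_{n+1}}$, or $\hat\sigma=1$ if there is no such block. For any forecast $\bar\sigma$, let

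$$\mathcal R_n(\bar\sigma,\theta)=E_\theta\min\{1,\log^2(\bar\sigma/\sigma_{n+1})\}.$$

**THEOREM 3.** *Assume (A1)–(A3). Let $\theta_0$ be locally invertible with index $a$, and let $\epsilon>0$.*

*(i) For some neighbourhood $\mathcal N$ of $\theta_0$ and all large $n$,*
$$\sup_{\theta\in\mathcal N}\mathcal R_n(\hat\sigma,\theta)\le n^{-a\beta/(1+a\beta)+\epsilon}.$$

*(ii) If $\theta_0$ is interior, then for every neighbourhood $\mathcal N$ of $\theta_0$ and all large $n$,*
$$\inf_{\bar\sigma}\sup_{\theta\in\mathcal N}\mathcal R_n(\bar\sigma,\theta)\ge n^{-a\beta/(1+a\beta)-\epsilon}.$$

We note what these theorems leave open. If $\lambda>0$, $1/2<a<1$ and (A4) holds, they place the estimation exponent at an interior point in $[r(a),r(1/2)]$ without determining it. They do not identify subpolynomial factors, and they do not treat components of unequal smoothness. The fast rates concern $g$ in the normalization (A3); no such rate is claimed for $\tau$. Finally, the tuning constants were chosen for the proofs and are not meant for samples of practical size.

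## 3. AN APPLICATION

Suppose that, unknown to the statistician, the errors in (1.1) follow Nelson's specification

$$\varepsilon_t=s_tz_t,\qquad \log s_{t+1}^2=\omega_0+b\log s_t^2+\gamma z_t+\vartheta|z_t|,$$

with standard normal $z_t$ and $0<b<1$. Assume that $\tau=(\vartheta+\gamma)/2>0$. If instead $\vartheta-\gamma>0$, reverse the sign of the series. Putting $\xi_t=\tau z_t$ and $h_t=\log(s_t/\tau)$ gives (1.2), and (A3) holds for large $L$. Since $A=b-(\gamma z+\vartheta|z|)/2$, condition (A4) holds as well.

Under (A1) and (A2), at an interior point, the one-dimensional exponent can therefore be beaten exactly when

$$b^2-b\vartheta\sqrt{2/\pi}+\tfrac14(\gamma^2+\vartheta^2)>1.\tag{3.1}$$

The opposite strict inequality is the moment condition used by Wintenberger (2013) for asymptotic normality in the parametric model.

When volatility is persistent, leverage alone can produce (3.1). For $b=0.99$ and $\vartheta=0$ it holds once $|\gamma|\ge0.29$. By the intermediate value theorem, every $a\in(0,2]$ occurs in a locally invertible model with $\vartheta=0$. For $\beta=2$, Theorems 1–3 give the following exponents in the locally invertible case.

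| Index $a$ | $2$ | $3/2$ | $1$ | $1/2$ | $a\downarrow0$ |
|---|---|---|---|---|---|
| Estimation error | $2/5$ | $1/2$ | $2/3$ | $1$ | $2$ |
| Forecast risk | $4/5$ | $3/4$ | $2/3$ | $1/2$ | $0$ |

Whole functions are estimated faster than $n^{-1/2}$ whenever $a<2-1/\beta$. This includes every noninvertible model. The instability that reveals the functions also magnifies the remaining error, and this is why forecasting becomes harder.

Theorem 1 also gives tests of shape, such as the asymmetry of the volatility factors observed by Yang, Härdle and Nielsen (1999). Reject a hypothesis if no parameter satisfying it lies within $\hat\rho_n$ of $\hat\theta_n$. The level tends to zero uniformly on $\Theta$. On the neighbourhood in Theorem 1(ii), the power tends to one at distances greater than $2n^{-r}$ from the hypothesis.

## 4. PROOFS

Throughout, $n$ is large. Constants $C$ depend only on $d,\beta,R,L$. From Lemma 4.5 onwards they may also depend on $p$, on the fixed parameter and on the chosen exponents. The letter $K$ denotes a deterministic bound of size $\Xi^{o(1)}$, which may change from line to line. For example, $M$, $V_3$ and $e^{CV_3}$ are such bounds. Conditioning on the past includes conditioning on $h_1$.

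By (A1), $1/C\le\tau\le C$ and $e^{-C(1+x^2)}\le p(x)\le C$. The functions $g$ and $A$ are Lipschitz with constant $C$. Let $\Delta$ be a difference of two parameters with $\|\Delta\|\le\rho\le1$. The interpolation inequality for Hölder norms bounds the derivatives of its component functions by $C\rho^{1-1/\beta}$. In particular,

$$|\Delta g(x)|\le C\rho(1+|x|),\qquad |\Delta A(x)|\le C\rho^{1/2}(1+|x|).\tag{4.1}$$

Let $\Omega_n$ be the event that $|h_1|,|\xi_1|,\ldots,|\xi_n|\le\ell^{0.55}$. Its complement is negligible, and on $\Omega_n$ all $|h_t|\le\ell^{0.6}$. Call a block *regular* if $|h_t|\le\ell^{0.6}$ at its start. We apply probability inequalities to the regular blocks only. On $\Omega_n$ these are all the blocks.

We use the martingale Bernstein inequality (Freedman, 1975) in two forms. Let $Z_i$ be martingale differences with bounded conditional subexponential norms. Let $\chi_i$ be indicators with conditional probabilities $\pi_i\le2\pi$, and let $\upsilon_i\in[-1,1]$ be predictable. Outside a negligible event, for all $k\le n$,

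$$\Big|\sum_{i\le k}Z_i\Big|\le\ell\sqrt k+\ell^2,\qquad \Big|\sum_{i\le k}(\chi_i-\pi_i)\upsilon_i\Big|\le\ell\sqrt{k\pi}+\ell^2.\tag{4.2}$$

We also use Chernoff's bound. If $k$ trials have conditional success probabilities at least $\pi$, and $k\pi\ge\ell^2$, then at least $k\pi/2$ succeed outside a negligible event. Only polynomially many such events are needed.

**LEMMA 4.1.** *From the first two segments one can compute $\check m$ and $\hat\theta\in\Theta$ such that, outside a negligible event,*
$$\|\check m-m\|_\infty\le\nu/2,\qquad \|\hat\theta-\theta\|\le\eta^{10}.$$
*Given such an $\check m$ and the past, a regular block after the first segment is quiet with probability $n^{-o(1)}$. At the step following its quiet run, $|h_t-h^*|\le\eta^{12}$, where $h^*=g(0)/(1-b)$.*

PROOF. *The mean.* Partition $[-R-1,R+1]^d$ into cells of side of order $\nu^2$. On each cell let $\check m$ be the average of those $Y_t$ that end a block of the first segment and have $X_t$ in the cell. Extend $\check m$ to $\mathbb R^d$ by projection onto the cube.

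In a regular block ending at $t$, we have $|h_{t-d}|\le C$ with conditional probability at least $1/2$. The next $d$ returns then hit a given cell with probability at least $\nu^{2d}/C$. Every cell thus receives $n^{1-o(1)}$ observations. The noise terms $e^{H_t}\xi_t1(|h_t|\le\ell^{0.6})$ are martingale differences of scale $n^{o(1)}$. By (4.2), the error is at most $C\nu^2+n^{-1/2+o(1)}\le\nu/2$.

*Quiet runs.* If $|h_t|\le2\ell^{0.6}$, a quiet step has conditional probability at least $\nu^2$ and forces $|\xi_t|\le\nu^{1/2}$. It follows that
$$|h_{t+1}-h^*|\le b|h_t-h^*|+C\nu^{1/2}.$$
Iterating $\lceil\ell^{1/4}\rceil$ times proves both claims about quiet blocks.

*The other parameters.* Let $\mathbf x$ be the lag vector after a quiet run; it is bounded. Let $\mathbf y\in[-C_1,C_1]^k$ be the next $k\le2d+1$ returns, where $C_1$ is a large constant. Started at $h^*$, the model determines $S=\log\tau+H$ at the following step. It is a bounded Lipschitz function of $(\mathbf x,\mathbf y)$, uniformly in $(\theta,\tau)$, and it is also Lipschitz in the starting value.

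Partition the ranges of $\mathbf x$ and $\mathbf y$ into cells of side of order $\nu$. In the second segment some $\mathbf x$-cell occurs $n^{1-o(1)}$ times, and each $\mathbf y$-cell follows it with conditional probability $n^{-o(1)}$. We can therefore select an $\mathbf x$-cell for which every $\mathbf y$-cell occurs at least $\sqrt n$ times. The cell averages of $(Y-\check m)^2$ at the following step estimate $e^{2S}$ to within $C\eta^{12}$.

Choose $(\hat\theta,\bar\tau)\in\Theta\times[1/C,C]$ that fits these averages to within $\eta^{11}$ and fits $\check m$ to within $\nu/2$. The true value qualifies. We show that the difference $\Delta$ between the two values is $O(\eta^{11})$. For $c$ and the $m_j$ this follows from (A2).

Put $z_t=\{Y_t-m(X_t)\}e^{-S_t}$, $G(z)=(1-b)\log\tau+g(\tau z)$ and $F_j=f_{j+1}-bf_j$, with $f_{d+1}=0$. Then
$$S_{t+1}=bS_t+G(z_t)+f_1(Y_t)+\sum_{j=1}^dF_j(Y_{t-j}).$$
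Along every $\mathbf y$, the two parameter values give the same $S_t$ and $z_t$ up to $O(\eta^{11})$. Hence
$$S_t\Delta b+\Delta G(z_t)+\Delta f_1(Y_t)+\sum_{j=1}^d\Delta F_j(Y_{t-j})=O(\eta^{11}).$$

Take a large constant $V$. Steps with $z_t\in[V,V+1]$ have $Y_t>R$ and lie where both versions of $G$ are affine. This remains true if one return in $[-R,R]$ is inserted after the first step. We choose $C_1$ to cover all the paths used next.

First take $d+1$ such steps. Varying the last one gives $\Delta\tau=O(\eta^{11})$. Varying the one before changes $S_t$ by $\tau$ and gives the same bound for $\Delta b$, and hence for $\Delta G$ on $[V,V+1]$. Inserting a return $x$ at lag $j$ bounds $\Delta F_j(x)$. Since $b\ge1/L$, this bounds $\Delta f_d,\ldots,\Delta f_1$ in turn. Finally, letting the last $z_t$ range over a large bounded interval bounds $\Delta G$, and hence $\Delta g$. ∎

The next three lemmas concern one round. We condition on the earlier segments, and assume that $\|\check m-m\|_\infty\le\nu/2$ and $\|\theta-\hat\theta\|\le\rho\le\eta^{10}$. Put $u_t=H_t-\hat H_t$.

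**LEMMA 4.2.** *In a regular quiet block that completes a pattern, the following hold.*

*(i) We have $|u_t|\le\eta^{3/4}$ from the start of the fitted filter to time $T$. We have $|u_t|\le K\rho$ from the step following the contraction up to the first step of the amplifier, if there is one.*

*(ii) If the amplifier starts at time $s$, then $u_T=\Pi\{u_s+O(K\rho/\Xi)\}$.*

*(iii) If the probe is at time $t$, then $u_{t+1}=\hat A(z)u_t+B_t(\theta-\hat\theta)+O(K\eta\rho)$.*

PROOF. Let $\Delta=\theta-\hat\theta$ and $\zeta_t=\hat\xi_t-e^{-\hat H_t}\Delta m(X_t)$, so that $\xi_t=\zeta_te^{-u_t}$. Subtracting the two recursions gives the exact identity

$$u_{t+1}=A_t^*u_t+B_t^*,\tag{4.3}$$

where
$$A_t^*=\int_0^1A(\zeta_te^{-vu_t})\,dv,\qquad B_t^*=\hat h_t\Delta b+g(\zeta_t)-\hat g(\hat\xi_t)+\Delta f(X_{t+1})-b\,\Delta f(X_t).$$

During the contraction $|\hat h_t|\le CM$. The first $V$-step raises $\hat h_t$ above $V/2$. The step with $Y_t\in[x,x+w]$ then has $|\hat\xi_t|\le C$. Since $\hat b\ge1/L$, after each step of the preparation and the probe we have

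$$V/C\le\hat h_t,\ \hat H_t\le CV.\tag{4.4}$$

In the amplifier $-CM\le\hat h_t\le C\Xi$. Thus $e^{-\hat H_t}\le K$ and $|\hat\xi_t|\le\Xi+1$ throughout the pattern. By (4.1), whenever $|u_t|\le1$,

$$|A_t^*-\hat A_t|\le C\Xi(|u_t|+\rho^{1/2}).\tag{4.5}$$

Moreover, $|B_t^*|\le K\rho$ up to and including the first step of the amplifier. At that step we use $\Delta g(\hat\xi_t)=\Delta\omega$. At later steps $|B_t^*|\le C\Xi\rho$.

By Lemma 4.1 the initial error is at most $C\eta^{10}$. Number the steps of the contraction from 1. By induction, (4.5) gives $|A_t^*|\le\alpha_t$, and
$$|u_{t+1}|\le C\eta^{10}\alpha_1\cdots\alpha_t+K\rho(1+M)\le K\eta^{10}.$$
At the end of the contraction the middle expression is at most $K\rho$. The preparation and the probe have at most $2d+1$ steps, each with $|A_t^*|\le K$, so a bound $K\rho$ persists.

Let $\Pi_k$ and $\Pi_k^*$ be the products of $\hat A_t$ and of $A_t^*$ over the first $k$ steps of the amplifier. Then
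$$u_{s+k}=\Pi_k^*\Big(u_s+\sum_{i=1}^kB^*_{s+i-1}/\Pi_i^*\Big).$$
The definition of the stage gives
$$|\Pi_1|\ge\Xi/2,\qquad \sum_{i\ge2}|\Pi_i|^{-1}\le K/\Xi^2,\qquad |\Pi_k|\le K\Xi^2\Lambda.$$
If the earlier errors are at most $\eta^{3/4}$, then (4.5) and $|\hat A_t|\ge1/M$ give $\Pi_i^*/\Pi_i=1+O(\eta^{1/2})$ for $i\le k$. Hence $u_{s+k}=\Pi_k\{u_s+O(K\rho/\Xi)\}$. Since $\Lambda\rho\le\eta$, its modulus is at most $K\Xi^2\eta\le\eta^{3/4}$. This closes the induction and proves (i) and (ii).

At the probe, $|A_t^*-\hat A(z)|\le C\eta$. Also $|\zeta_t-\hat\xi_t|\le K\rho<w$, so the origin does not lie between $\zeta_t$ and $\hat\xi_t$. Taylor's formula and the interpolation inequality give $B_t^*=B_t(\Delta)+O(K\rho^{3/2})$. This proves (iii). ∎

Given the past, $\hat\xi_t$ has density
$$y\mapsto e^{-u_t}p\big[\{y-e^{-\hat H_t}\Delta m(X_t)\}e^{-u_t}\big].$$
By (A1) and Lemma 4.2(i), its ratio to $p(y)$ is $\exp\{O(\Xi^2\eta^{3/4})\}$ at each step of a completed pattern. A pattern has $O(\ell^2)$ steps, so we obtain the following comparison.

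**(C)** *The conditional probability of completing the remainder of a pattern is $1+O(\eta^{1/2})$ times its value when the $\hat\xi_t$ are i.i.d. with density $p$.*

**LEMMA 4.3.** *Outside a negligible event, if the round finds a suitable $\Lambda$, then for every design*
$$|\hat B_D-B_D(\theta-\hat\theta)|\le K\rho/\Xi.$$

PROOF. We treat each of the two values of $\Lambda$ separately. Since $\hat\xi_T=e^{u_T}\xi_T+e^{-\hat H_T}\Delta m(X_T)$,
$$E(\hat\xi_T^2\mid\text{past})=\tau^2e^{2u_T}+O(K\rho^2).$$
If $N\ge\ell^2$ blocks complete $\mathcal C$, then (4.2) and Lemma 4.2(i) give

$$\hat\tau^2=\tau^2+O(K\rho+\ell N^{-1/2}).\tag{4.6}$$

For a suitable $\Lambda$ this error is $O(K\Lambda\rho)$. Since $|\Pi|\ge\Lambda\Xi^2/4$, it contributes $O(K\rho/\Xi)$ to $U(D^\pm)$. By (4.2), the martingale part of $U(D^\pm)$ is $O(\rho/\ell)$.

Let $t$ be the step following the preparation. Parts (ii) and (iii) of Lemma 4.2 now give
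$$U(D^-)=\operatorname{ave}_{D^-}u_t+O(K\rho/\Xi),$$
$$U(D^+)=\hat A(z)\operatorname{ave}_{D^+}u_t+B_D(\theta-\hat\theta)+O(K\rho/\Xi).$$
As $|\hat A(z)|\le K$, it suffices to show that the two averages of $u_t$ differ by $O(K\rho/\ell)$.

List the $k$ blocks that complete the preparation, and let $\upsilon_i$ be the value of $u_t/(K\rho)$ in the $i$th of them. Fix a sign, and let $\chi_i$ indicate that the block goes on to complete $D^\pm$. The remaining stages are defined by the future $\hat\xi_t$ alone. By (C), $\pi_i=\pi\{1+O(\eta^{1/2})\}$ with $\pi$ independent of the past within the segment. Hence (4.2) gives
$$\sum_i\chi_i\upsilon_i=\pi\sum_i\upsilon_i+O(k\pi\eta^{1/2}+\ell\sqrt{k\pi}+\ell^2).$$
The same holds with every $\upsilon_i$ replaced by 1. Since $\sum_i\chi_i\ge\ell^4$, it follows that $k\pi\asymp\sum_i\chi_i$ and
$$\frac{\sum_i\chi_i\upsilon_i}{\sum_i\chi_i}=\frac1k\sum_i\upsilon_i+O(1/\ell).$$
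The leading term is the same for both signs. ∎

**LEMMA 4.4.** *Suppose that every $D^+$ is completed at least once. Let $\Delta$ be a difference of two elements of $\Theta$, with $\|\Delta\|\le2\rho$ and $|B_D(\Delta)|\le2\rho\,\Xi^{-1/2}$ for all $D$. Then $\|\Delta\|\le\rho/2$.*

PROOF. Call a quantity *small* if it is $O(K\rho\,\Xi^{-1/2})$. By interpolation, each function in $\Delta$ oscillates by at most $C\eta\rho$ on intervals of length $4w$, and this is small. Every $V$-step has $Y_t>R$, by (4.4) and because $V_1e^{-CM}\to\infty$.

For a design of type 0 whose probe is a $V$-step, (2.1) gives
$$B_D(\Delta)=\Delta\omega+\Delta b\operatorname{ave}\hat h_t-\Delta c\operatorname{ave}e^{-\hat h_t}.$$
The three levels yield three equations, with coefficients bounded by $K$. By multilinearity, their determinant is, up to sign, an average of determinants with rows $(1,x_i,e^{-x_i})$. By (4.4), $0\le x_1<x_2<x_3\le CV_3$, with gaps of at least one. Each such determinant equals $\frac12e^{-x}\prod_{i<k}(x_k-x_i)$ for some $x\in[x_1,x_3]$, and so is at least $1/K$. Thus $\Delta\omega$, $\Delta b$ and $\Delta c$ are small.

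Designs of type $(j,x)$ then show that
$$-\Delta m_j(x)\operatorname{ave}e^{-\hat H_t}+\Delta f_{j+1}(x)-\hat b\,\Delta f_j(x)$$
is small. By (4.4), the averages at levels $V_1$ and $V_2$ differ by at least $1/K$. Hence $\Delta m_j$ and $\Delta f_{j+1}-\hat b\Delta f_j$ are both small. Since $f_{d+1}=0$ and $\hat b\ge1/L$, all the $\Delta f_j$ are small.

The remaining designs now show that $\Delta g$ is small on the grid, and hence on $[-R-1,R+1]$. Finally, $K\Xi^{-1/2}\to0$. ∎

To count the patterns we need a lower bound of Cramér's type that is stable under changes of the parameter.

**LEMMA 4.5.** *Fix $\theta_0$ and $q_\pm>\kappa_\pm(\theta_0)$. For each sign there are $M_0$, $k_1$, an arbitrarily large $x_0$, and a set of "words" $\mathcal W_\pm\subset[-M_0,M_0]^{k_1}$ such that*
$$P\{(\xi_1,\ldots,\xi_{k_1})\in\mathcal W_\pm\}\ge e^{-q_\pm x_0}.$$
*For all $\theta$ near $\theta_0$ and all large $n$, these sets satisfy*
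$$|A(y_i)|\ge\frac1{2M_0},\qquad x_0\le\sum_i\log|A(y_i)|\le x_0+3\qquad(y\in\mathcal W_+),$$
$$\sum_i\log\{|A(y_i)|+1/M\}\le-x_0\qquad(y\in\mathcal W_-).$$

PROOF. Let $A_0$ belong to $\theta_0$, and write $q=q_\pm$. For the plus sign take $Z=\log|A_0(\xi)|$ and $F=\{|\xi|\le M_0,\ |A_0(\xi)|\ge1/M_0\}$. For the minus sign take $Z=-\log\{|A_0(\xi)|+1/M_0\}$ and $F=\{|\xi|\le M_0\}$. By monotone convergence, $\mu=E(e^{qZ};F)>1$ for large $M_0$.

On $F^k$, the sum of $k$ independent copies of $Z$ falls in one of $O(k)$ unit intervals. So for some integer $i$,
$$P\{F^k,\ i\le Z_1+\cdots+Z_k<i+1\}\ge\frac{\mu^k}{Ck}\,e^{-q(i+1)}.$$
This forces $i\to\infty$ as $k\to\infty$. For large $k=k_1$, take this event as $\mathcal W_\pm$ and put $x_0=i-1$. By (4.1), for $\theta$ near $\theta_0$, the quantity $\log|A|$ is within $1/k_1$ of $Z$ on $F$ in the first case. In the second case $-\log(|A|+1/M)\ge Z$ on $F$. ∎

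PROOF OF THEOREM 1. Lemma 4.1 gives $\|\hat\theta-\theta\|\le\rho$ at the start. Suppose that this holds before a round which finds a suitable $\Lambda$. By Lemma 4.3, the true value satisfies (2.2). By Lemma 4.4, every other solution lies within $\rho/2$ of it. Induction proves (i).

For (ii), note that $a=\kappa_-+\min(\kappa_+,2)$. Choose $q_\pm>\kappa_\pm(\theta_0)$ so that

$$r\{1/\beta+q_-+\min(q_+,2)\}<1.\tag{4.7}$$

If $\theta$ is near $\theta_0$, then so is every iterate $\hat\theta$, and Lemma 4.5 applies to it.

Along a concatenation of words from $\mathcal W_-$, the product of any $i$ consecutive $\alpha_t$ is at most $Ce^{-ix_0/k_1}$. Since $M\to\infty$, a string of $\lceil x_0^{-1}\log(1/\rho)\rceil=O(\ell)$ such words completes a contraction. For i.i.d. residuals, a contraction thus has probability at least $\rho^{q_-}/C$. In the same way, words from $\mathcal W_+$ complete the later part of an amplifier with probability at least $\Lambda^{-q_+}/C$.

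A pattern has a bounded number of other steps. At most one of them involves a window of width $w$, and that step has probability at least $w/K$. Each of the others has probability $n^{-o(1)}$. By (C) and Lemma 4.1, a regular block is quiet and completes a given pattern with conditional probability at least
$$n^{-o(1)}\rho^{1/\beta+q_-}\Lambda^{-q_+}.$$

A segment has $n^{1-o(1)}$ blocks. Take $\Lambda=\eta/\rho$ if $q_+\le2$, and $\Lambda=1$ otherwise. By (4.7) and Chernoff's bound, every pattern is completed at least $\ell^4/(\Lambda\rho)^2$ times as long as $\rho>n^{-r}$. Since $r<\beta$, the procedure does not stop before $\rho\le n^{-r}$. ∎

For the remaining proofs, let the data come from $\theta$ and write $A_t=A(\xi_t)$. Let $\tilde\theta\in\Theta$ satisfy $\|\tilde\theta-\theta\|\le\delta=n^{-r}$. If the two parameters differ only in one function on one interval, let $I_t$ indicate that the argument of this function at time $t$, namely $Y_{t-j}$ or $\xi_t$, lies in that interval. In general we may take $I_t=1$. Define
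$$\tilde\xi_t(h)=\{Y_t-\tilde m(X_t)\}e^{-h-\tilde f(X_t)},\qquad \tilde\Phi_t(h)=\tilde bh+\tilde g\{\tilde\xi_t(h)\}.$$
Define $\Phi_t$ in the same way from $\theta$, so that $h_{t+1}=\Phi_t(h_t)$. These maps are continuously differentiable, and $\tilde\Phi_t'=\tilde A\circ\tilde\xi_t$. Put $Q=1/\nu=n^{o(1)}$. On $\Omega_n$, for $|u|\le1$, (4.1) and the Lipschitz bounds give

$$\begin{aligned}|\tilde\xi_t(h_t+u)-\xi_t|&\le Q(|u|+\delta I_t),\\ |\tilde\Phi_t(h_t)-h_{t+1}|&\le Q\delta I_t,\\ |\tilde\Phi_t'(h_t+u)-A_t|&\le Q(|u|+\delta^{1/2}I_t).\end{aligned}\tag{4.8}$$

From now on $u_t=\tilde h_t-h_t$, where $\tilde h_{t+1}=\tilde\Phi_t(\tilde h_t)$.

**LEMMA 4.6.** *Let $\theta_0$ be locally invertible, and let $0<q<a(\theta_0)$. There is $\varsigma>0$ such that the following holds for all $\theta$ near $\theta_0$. Define*
$$W_1=0,\qquad W_{t+1}=(|A_t|+\varsigma)W_t+Q\delta I_t.$$
*Then $EW_t^q\le C(Q\delta)^q\max_sEI_s$. On $\Omega_n$, the inequalities $|u_t|\le W_t\le\varsigma/(2Q)$ imply $|u_{t+1}|\le W_{t+1}$.*

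PROOF. Since $q<\kappa_+$, strict Jensen's inequality gives $E|A_1|^q<1$ at $\theta_0$. For small $\varsigma$ we therefore have $(1+\varsigma)E(|A_1|+\varsigma)^q\le1-\varsigma$ near $\theta_0$. The moment bound follows from $(x+y)^q\le(1+\varsigma)x^q+Cy^q$ and the independence of $A_t$ and $W_t$. The last claim follows from (4.8) and the mean value theorem. ∎

PROOF OF THEOREM 2. Let $\psi\ge0$ be smooth and supported in $[0,1]$, with maximum 1 and $\psi\ge1/2$ on $[1/4,3/4]$. Put $w=C_0\delta^{1/\beta}$. Place $N\asymp1/w$ disjoint intervals $J_k=(x_k,x_k+w)$ in $J$. Let $\tilde\theta$ be obtained by adding $\delta\psi\{(\cdot-x_k)/w\}$ to the chosen function. Since $\theta$ is interior, $\tilde\theta\in\Theta$ when $C_0$ is large.

Draw $k$ uniformly and independently of the process. Then

$$P(I_t=1\mid h_1,\xi_1,\ldots,\xi_n)\le1/N\le Cw.\tag{4.9}$$

It suffices to show that the total variation distance tends to zero on average over $k$.

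*Case 1: $a_0=0$.* Here $r>\beta$, so $nw\to0$. With probability tending to one, all $I_t$ vanish. The two models, driven by the same $h_1$ and $\{\xi_t\}$, then produce the same data.

In the other cases, choose $q\in(0,a_0)$ with $r(q+1/\beta)>1$. Then $nw\delta^q$ tends to zero polynomially fast.

*Case 2: $\lambda<0$.* We reveal $h_1$ and take $\tilde h_1=h_1$. Let $P$ and $\tilde P$ be the two laws. Let $\Gamma_t$ be one minus the Hellinger affinity between the two conditional laws of $Y_t$ given the past. We use the inequality

$$\|P-\tilde P\|_{\rm TV}\le2\sqrt{2\epsilon}+P\Big(\sum_t\Gamma_t>\epsilon\Big),\qquad \epsilon>0\tag{4.10}$$

(cf. Kabanov *et al.*, 1986). To verify it, let $P'$ use the conditional laws of $\tilde P$ as long as the predictable sum of the $\Gamma_t$ is at most $\epsilon$, and those of $P$ afterwards. Let $Z_t$ be the likelihood ratio of $P'$ to $P$. One minus their affinity is $E_P\sum_tZ_{t-1}^{1/2}\Gamma_t$, summed up to the switch. This is at most $\epsilon$, because $Z^{1/2}\le(1+Z)/2$. Thus $\|P-P'\|_{\rm TV}\le\sqrt{2\epsilon}$. Also $\|P'-\tilde P\|_{\rm TV}$ is at most the $P'$-probability of a switch, and (4.10) follows.

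By Lemma 4.6 and (4.9), $\sum_{t\le n+1}W_t^q$ is polynomially small with probability tending to one. On this event and $\Omega_n$, we have $|u_t|\le W_t$ for all $t$. By (A1), $p$ has finite Fisher information for location and for scale. Hence
$$\Gamma_t\le C\{u_t^2+(1+e^{-2H_t})\delta^2I_t\}\le C(W_t^2+W_{t+1}^2).$$
Since $q\le2$, the sum of the $\Gamma_t$ tends to zero in probability, and (4.10) applies. This argument is uniform over base points near $\theta$.

*Case 3: $\lambda>0$ and $a_0>0$.* Now the two filters separate when run forwards. We match them at time $n+1$ and solve backwards, borrowing the idea of shadowing from hyperbolic dynamics (Bowen, 1975).

Choose $\varsigma>0$ with $(1+\varsigma)^qE|A_1|^{-q}<1$. Since $2q<1$, (A4) gives $E|A_1|^{-2q}<\infty$. Define
$$W'_{n+1}=0,\qquad W'_t=(1+\varsigma)(W'_{t+1}+Q\delta I_t)/|A_t|.$$
Subadditivity of $x^q$ gives
$$(W_t')^q\le(Q\delta)^q\sum_{s\ge t}I_s\prod_{i=t}^s\{(1+\varsigma)/|A_i|\}^q.$$
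By (4.9) and the independence of the $A_i$,
$$E\sum_t(W'_t/|A_t|)^q+E\sum_t(\delta^{1/2}I_t/|A_t|)^{2q}\le CQ^qnw\delta^q.$$
Both exponents are below one. So for some $c_1>0$, the event

$$F_k=\Omega_n\cap\Big\{\sum_{t\le n}\frac{W'_t+\delta^{1/2}I_t}{|A_t|}\le n^{-2c_1}\Big\}\tag{4.11}$$

has probability tending to one, on average over $k$.

On $F_k$ consider the intervals $\mathcal I_t=\{h:|h-h_t|\le n^{-c_1}|A_t|\}$. By (4.8), both $\tilde\Phi_t'$ and $\Phi_t'$ equal $A_t\{1+o(1)\}$ on $\mathcal I_t$. Put $\tilde h_{n+1}=h_{n+1}$. By backward induction, the equation $\tilde\Phi_t(\tilde h_t)=\tilde h_{t+1}$ has exactly one solution in $\mathcal I_t$, and this solution satisfies
$$|u_t|\le W_t'\le n^{-2c_1}|A_t|.$$
For fixed data $y$, we have thus defined a map $h_1\mapsto\tilde h_1$ on the section $F_k(y)$.

This map is injective. Suppose that two orbits $(h_t)$ and $(h_t^\circ)$ give the same $\tilde h_1$. They then give the same orbit $(\tilde h_t)$, so they agree at time $n+1$. Suppose that they agree at time $t+1$, and, without loss of generality, that $|A_t|\ge|A_t^\circ|$. Then $|h_t-h_t^\circ|\le2n^{-2c_1}|A_t|$, so both points lie in $\mathcal I_t$. As $\Phi_t$ is strictly monotone there, $h_t=h_t^\circ$.

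Each $\tilde h_t$ is interior to $\mathcal I_t$. By uniqueness, the map is therefore locally the restriction of a composition of the $\Phi_t$ and local inverses of the $\tilde\Phi_t$. By (4.8) and (4.11), its derivative is
$$\prod_tA_t/\tilde\Phi_t'(\tilde h_t)=\exp\{O(Qn^{-2c_1})\}.$$

The joint density of $(h_1,Y_1,\ldots,Y_n)$ is $\mathfrak p(h_1,y)=\phi(h_1)\prod_te^{-H_t}p(\xi_t)$, where $\phi$ is the standard normal density. On $\Omega_n$ we have $|A_t|\le\ell$. Hence (A1), (4.8) and (4.11) give
$$\Big|\log\frac{\tilde{\mathfrak p}(\tilde h_1,y)}{\mathfrak p(h_1,y)}\Big|\le C\ell Q\sum_t(W_t'+\delta I_t)\le C\ell^2Qn^{-2c_1}.$$
A change of variables yields, uniformly in $y$ and $k$,
$$\int\tilde{\mathfrak p}(h,y)\,dh\ge\{1-o(1)\}\int_{F_k(y)}\mathfrak p(h,y)\,dh.$$
The total variation distance between the two laws of the data is therefore at most $P(F_k^c)+o(1)$. ∎

PROOF OF THEOREM 3. (i) Fix $q<a$, $r<r(a)$ and a small $\epsilon_1>0$, and put $\delta=n^{-r}$. We work with $\theta$ near $\theta_0$ and outside a negligible event. By Theorem 1, $\|\hat\theta_n-\theta\|\le\hat\rho_n\le\delta$.

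Since $\kappa_-(\theta_0)=0$, we may take $q_-$ arbitrarily small in the proof of Theorem 1. Also $\hat\rho_n\ge n^{-\beta}/2$. A regular block of the last segment therefore completes $\mathcal C$ with conditional probability at least $n^{-\epsilon_1/2}$. Such a block occurs among the last $n^{\epsilon_1}$ observations, and (4.6) gives
$$\hat\tau=\tau+O(K\delta+n^{-1/2+\epsilon_1}).$$

Apply Lemma 4.6 with $\tilde\theta=\hat\theta_n$ and $I_t=1$. After the last contraction, Lemma 4.2 gives $|\hat h_t-h_t|\le K\delta\le Q\delta\le W_t$. The bound by $W_t$ persists until time $n+1$, unless $W_t>\varsigma/(2Q)$ at one of the last $n^{\epsilon_1}$ steps. By Markov's inequality, this has probability at most $Cn^{\epsilon_1}Q^{2q}\delta^q$. Since $\min(1,W^2)\le W^q$,
$$\mathcal R_n(\hat\sigma,\theta)\le n^{\epsilon_1+o(1)}\delta^q+Cn^{-1+2\epsilon_1}.$$
As $ar(a)<1$, the claim follows on taking $q$ close to $a$, $r$ close to $r(a)$, and $\epsilon_1$ small.

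(ii) We use a variant of Assouad's method (see Tsybakov, 2009). Fix $r>r(a)$, and take the $N$ bumps from the proof of Theorem 2 for the function $m_1$. For $\mathbf e\in\{0,1\}^N$, let $\theta_{\mathbf e}$ be obtained by adding to $\theta_0$ the bumps with $e_k=1$. For large $C_0$ and $n$, all these parameters lie in $\mathcal N$. Let $\mathbf e^k$ be $\mathbf e$ with its $k$th coordinate changed.

Reveal $h_1$ to the forecaster, and compare $\theta=\theta_{\mathbf e}$ with $\tilde\theta=\theta_{\mathbf e^k}$, taking $\tilde h_1=h_1$. The two values of $\log\sigma_{n+1}$ are then functions of the data, and they differ by $u_{n+1}$.

Suppose first that $a<2$, so that $a=\kappa_+$. Take $q_+>a$ and the words $\mathcal W_+$ of Lemma 4.5. Put
$$N_1=\lfloor\log(1/\delta)/(x_0+4)\rfloor,\qquad s=n-1-k_1N_1.$$
Let $F_{\mathbf e,k}$ be the event that all of the following hold under $\theta_{\mathbf e}$.

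1. The likelihood ratio $dP_{\mathbf e^k}/dP_{\mathbf e}$ up to time $s-1$ is at least $3/4$. In addition, $|h_s|\le C$, $|u_s|\le\delta w^{1/3}$ and $Y_{s-1}\notin J_k$.
2. The return $Y_s$ lies in the middle half of $J_k$, and $\xi_{s+1}\in[R+1,R+2]$.
3. The sequence $\xi_{s+2},\ldots,\xi_n$ consists of $N_1$ words, and $Y_t\notin J_k$ for $s<t<n$.

Condition 1 has probability at least $1/2$ on average over $k$. This follows from Case 2 above, the bound $E|h_s|\le C$, and the bound $EW_s^q\le C(Q\delta)^qw$ of Lemma 4.6. Given condition 1, condition 2 has probability at least $w/C$. The words have probability at least $\delta^{q_+}$. Conditionally on their occurrence, they are independent with bounded densities and $h_t$ stays bounded. A return to $J_k$ therefore has conditional probability $O(\ell w)$. Since $Nw\asymp1$,

$$\sum_kP_{\mathbf e}(F_{\mathbf e,k})\ge\delta^{q_+}/C.\tag{4.12}$$

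On $F_{\mathbf e,k}$ we have $u_{s+1}=o(\delta)$. At time $s+1$ the two means differ by at least $\delta/2$, and $g$ has slope one near $\xi_{s+1}$. Hence $|u_{s+2}|\asymp\delta$. Afterwards $I_t=0$, so (4.8) gives $u_{t+1}=\{A_t+O(Q|u_t|)\}u_t$. By induction and Lemma 4.5,
$$\max_{s\le t\le n+1}|u_t|\le C\delta^{1/(x_0+4)},\qquad |u_{n+1}|\ge u_*:=\delta^{4/(x_0+4)}/C.$$
The last $O(\ell)$ steps thus change the likelihood ratio by a factor $1+o(1)$, and the full ratio is at least $1/2$.

On $F_{\mathbf e,k}$, the losses of any forecast under $\mathbf e$ and $\mathbf e^k$ add up to at least $u_*^2/4$. Split the risk over the disjoint events $\{Y_s\in J_k\}$, and on the $k$th event pair $\mathbf e$ with $\mathbf e^k$. By (4.12),
$$2^{-N}\sum_{\mathbf e}\mathcal R_n(\bar\sigma,\theta_{\mathbf e})\ge\frac{u_*^2}{16}\,2^{-N}\sum_{\mathbf e}\sum_kP_{\mathbf e}(F_{\mathbf e,k})\ge\frac1C\,\delta^{q_++8/(x_0+4)}.$$
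The claim follows on taking $r$ close to $r(a)$, $q_+$ close to $a$, and $x_0$ large.

If $a=2$, use the same argument with $N_1=0$. Then the sum in (4.12) is at least $1/C$ and $|u_{n+1}|\asymp\delta$, so the average risk is at least $\delta^2/C$. ∎
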